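\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Stable Scheduling in Transactional Memory: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a synchronous system of $n$ processors and $m$ shared objects, in which an adversary keeps generating transactions that use at most $k$ objects each.
Let $q=\min\{k,\lceil\sqrt m\rceil\}$.
The main theorem of Busch, Chlebus, Kowalski, and Poudel states that deterministic distributed scheduling in the queue-based model can be stable at generation rates below $\frac{1}{6q}$, and it bounds queue size and latency when $k\le m/2$.
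We give a short proof of these guarantees, by means of a different scheduler.
Processors send no descriptions of transactions to each other.
They take turns reserving objects, and an abort tells a processor that an object is taken.
The analysis is a single induction with one counting inequality.
It gives stability at all rates up to $\frac{1}{3(q+1)}$, with no assumption on the size of the system.
We also give short proofs of their bounds for the centralized scheduler at rates up to $\frac1{4q}$ and, for burstiness at least~$2$, of their lower bound.

\medskip
\noindent
\textbf{Key words:}
Transactional memory, adversarial queuing, distributed scheduler, stability, latency.
\end{abstract}

\section{Introduction}

We revisit the scheduling of transactions that an adversary generates over an unbounded period of time, in the model of Busch, Chlebus, Kowalski, and Poudel~\cite{BCKP}.
Our aim is to derive the stability guarantees for this model by as short an argument as we can.

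A transaction takes one round and needs its objects exclusively, so transactions invoked together abort if they have an object in common.
A scheduler decides when to invoke each transaction, and it is stable if the backlog stays bounded.
The task is hardest for a distributed scheduler.
Each processor then sees only its own queue, and learns about the others only by observing which of its invocations abort.

Let there be $n$ processors and $m$ objects, let a transaction use at most $k$ objects, and let the adversary have rate~$\rho$ and burstiness component~$b$.
Throughout, we write
\[
q=\min\{k,\lceil\sqrt m\rceil\},\qquad
P=\sum_{i=1}^k\binom mi,\qquad
\mathrm H(x)=-x\lg x-(1-x)\lg(1-x).
\]
The main result of~\cite{BCKP} is its Theorem~3, on distributed scheduling.
It assumes that $k\le m/2$, that $\rho<\frac1{6q}$, and that the system is sufficiently large in terms of~$\rho$.
Its conclusion is that
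\begin{equation}
\label{eqn:target}
\text{pending transactions}\le 2bn^5m^3\,2^{\mathrm H(k/m)m},
\qquad
\text{latency}\le 12bn^5m^2\,2^{\mathrm H(k/m)m}\,q .
\end{equation}

\paragraph{The contributions.}

We give a distributed scheduler with latency at most $105nm(15nP+b)$ for every rate $\rho\le\frac1{3(q+1)}$ (Theorem~\ref{thm:reserve}).
Its code depends on $n$ and $m$, but not on $k$, $\rho$, or~$b$.
The bounds~\eqref{eqn:target} follow for all $k\le m/2$ and $\rho\le\frac1{6q}$, without the size assumption (Theorem~\ref{thm:main}).
For $n\le5$ we use plain round robin to match the constants in~\eqref{eqn:target}.
Our bounds, like the original ones, contain the number of types~$P$, which can be exponential in~$m$.

The argument in~\cite{BCKP} transmits transaction types bit by bit and relays them through the components of a conflict graph of blocks.
It has the processors compute a common independent set, interprets the execution as a greedy coloring, and maintains an invariant over milestone intervals.
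We need none of these steps, because of three observations.
\begin{enumerate}[nosep]
\item A processor only needs to know which of its objects are taken. One invocation per object reveals this.
\item If transactions with more than $\sqrt m$ objects choose first, then whatever keeps a processor from serving a long backlog of one type arrives at rate at most $(q+1)\rho$.
\item If earlier transactions have delay at most $D$, then everything executed in the next $D$ rounds is generated within a window of $2D$ rounds. So processors need not agree on which transactions are older.
\end{enumerate}

Theorem~3 of~\cite{BCKP} is phrased for a particular algorithm, and we obtain its guarantees with another.
Some change is necessary: at the end of Section~\ref{sec:distributed} we give an instance within the theorem's range on which that algorithm, as specified in the arXiv version, is unstable.

Sections~\ref{sec:lower} and~\ref{sec:centralized} treat the other two theorems of~\cite{BCKP} briefly; the main proof does not depend on them.
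Table~\ref{table:summary} compares the guarantees of the schedulers.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Scheduler & Rate & Latency\\
\hline\hline
centralized, as stated in~\cite{BCKP} & $\rho\le\frac1{4q}$ & $8bq$\\
\hline
the same scheduler (Section~\ref{sec:centralized}) & $\rho\le\frac1{4q}$ & $4bq$\\
\hline
distributed, as stated in~\cite{BCKP} & $\rho<\frac1{6q}$ & $12bn^5m^2\,2^{\mathrm H(k/m)m}q$\\
\hline
distributed (Section~\ref{sec:distributed}) & $\rho\le\frac1{3(q+1)}$ & $105nm(15nP+b)$\\
\hline
\end{tabular}
\caption{\label{table:summary}
Generation rates and upper bounds on latency.
The distributed schedulers work in the queue-based model.
The third row also assumes $k\le m/2$ and a sufficiently large system.}
\end{table}

\paragraph{Related work.}

The closest work is~\cite{BCKP}.
Besides the model, we take from it the use of aborts as signals, the count of heavy and light transactions, and the outline of an epoch: coordinate, execute many transactions of one type, and then let each processor work alone.
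Adhikari, Busch, and Kowalski~\cite{ABK24,ABK25} carried the analysis by conflict graphs and colorings over to sharded blockchains.
Shards can exchange messages, so those schedulers do not address coordination through aborts alone.
We know of no other proof of the distributed result.

Adversarial queuing originates with Borodin et al.~\cite{BKRSW}.
Our induction on delay is in the style of Lotker, Patt-Shamir, and Ros\'en~\cite{LPR}, who showed that greedy routing is stable at rates that are small relative to the length of routes.
Charging a waiting queue to the service of conflicting queues is the usual way to analyze maximal scheduling; see Chaporkar, Kar, and Sarkar~\cite{CKS}.
Our reservations are a deterministic analogue of carrier sensing in control slots that precede a data slot, as used for example by Ni, Tan, and Srikant~\cite{NTS}.
No result of these papers is used in our proofs.

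\section{Technical Preliminaries}

We use the model of~\cite{BCKP}.
Time consists of synchronous rounds $1,2,\ldots$.
The \emph{type} of a transaction is the nonempty set of at most $k$ objects that it uses, so there are $P$ types.
The size of a type is its \emph{weight}.
A type, or a transaction of that type, is \emph{heavy} if the weight exceeds $\sqrt m$, and \emph{light} otherwise.

\paragraph{Scheduling transactions.}

A transaction is \emph{pending} from its generation until its execution, and it can be invoked from the round after its generation.
An invoked transaction is executed unless another one invoked in the same round shares an object with it, in which case it aborts and remains pending.
In the \emph{queue-free} model, a centralized scheduler sees all pending transactions and may invoke any of them.
In the \emph{queue-based} model, each transaction is generated at one of the processors $1,\ldots,n$, and each processor invokes at most one of its own transactions per round.
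A processor running a distributed scheduler knows $n$, $m$, its name, the round number, and its own queue, and it learns the outcomes of its own invocations.

\paragraph{Adversaries.}

Let $0<\rho\le1$ and let $b$ be a positive integer.
For each object, an adversary of \emph{type $(\rho,b)$} generates at most $\rho\ell+b$ transactions using that object in any $\ell$ consecutive rounds.
In the queue-based model, the same limit also applies to the transactions generated at each processor.

\begin{proposition}
\label{prop:count}
Let $C=\rho\ell+b$.
Among the transactions generated in $\ell$ consecutive rounds, at most $qC$ share an object with a given light type, and at most $qC$ are heavy.
\end{proposition}

\begin{proof}
A light type has at most $q$ objects, each used at most $C$ times.
The weights of all the transactions sum to at most $mC$, so at most $\sqrt m\,C$ are heavy.
If there is a heavy one at all, then $k>\sqrt m$, and so $q\ge\sqrt m$.
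\end{proof}

\paragraph{Performance metrics.}

A transaction generated in round $t$ and executed in round $t+d$ has \emph{delay}~$d$; one that is never executed has infinite delay.
The \emph{latency} is the supremum of the delays.
A scheduler is \emph{stable} if the number of pending transactions is bounded in every execution.
If the latency is at most $D$, then the transactions pending at a round $r$ were generated in rounds $r-D,\ldots,r$.
Each uses some object, so their number is at most
\begin{equation}
\label{eqn:pending}
m\bigl(\rho(D+1)+b\bigr).
\end{equation}

We prove each latency bound $D$ by \emph{induction on the round of generation}.
That is, we assume that all transactions generated before round $t$ have delay at most $D$, and prove the same for those generated in round~$t$.
The assumption is used only through its immediate consequence:
\begin{equation}
\label{eqn:window}
\text{a transaction not executed by the end of round $t$ is generated after round $t-D$.}
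\end{equation}

\section{A Lower Bound}
\label{sec:lower}

The set system used in~\cite{BCKP} has one object for each pair of types, as made explicit in~\cite{ABK24}.
We describe it as the family of stars of a complete graph.

\begin{theorem}
If $\rho>\max\bigl\{\frac2{k+1},\frac2{\lfloor\sqrt{2m}\rfloor}\bigr\}$ and $b\ge2$, then no scheduler is stable against the queue-free adversary of type $(\rho,b)$.
\end{theorem}

\begin{proof}
Let $h=\min\{k+1,\lfloor\sqrt{2m}\rfloor\}$ and $\lambda=\rho h/2$, so that $\lambda>1$ and $h\ge3$.
Identify the $\binom h2\le m$ edges of the complete graph on $h$ vertices with objects.
The $h$ stars are types of weight $h-1\le k$.
Generate them in cyclic order, so that $\lfloor\lambda r\rfloor$ transactions appear by round~$r$.
Any $\ell$ consecutive rounds bring $N<\lambda\ell+1$ transactions.
An edge lies in two stars, so it is used at most $2\lceil N/h\rceil\le2(N+h-1)/h<\rho\ell+2$ times, which is allowed.
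Any two stars intersect, so at most $r$ transactions are executed by round~$r$, and $\lfloor\lambda r\rfloor-r$ is unbounded.
\end{proof}

The assumption $b\ge2$ is not stated in~\cite{BCKP}, but it cannot simply be dropped.
If $b=1$ and $\rho<1$, then the transactions generated in a round have disjoint types and can all be executed in the next round.

\section{A Centralized Scheduler}
\label{sec:centralized}

In every round, algorithm \textsc{Centralized-Scheduler} of~\cite{BCKP} scans the pending transactions from oldest to newest.
It picks each one that shares no object with those already picked, and executes the resulting set.

\begin{theorem}
Against a queue-free adversary of type $(\rho,b)$ with $\rho\le\frac1{4q}$, \textsc{Centralized-Scheduler} has latency at most $4bq$, and at most $3bm$ transactions are pending at any round.
\end{theorem}

\begin{proof}
Use induction on the round of generation~$t$, with $D=4bq$.
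Let $S$ be the set of transactions pending at the end of round~$t$.
They are scanned before all later ones.
By~\eqref{eqn:window}, Proposition~\ref{prop:count} applies to $S$ with $C=\rho D+b\le2b$.
So a light member of $S$ shares an object with at most $2bq$ members, itself included.
One of these is executed in each round in which it is scanned, so it is executed by round $t+2bq$.
What then remains of $S$ is at most $2bq$ heavy transactions, and every round executes the first of them.
Hence all of $S$ is executed by round $t+D$.
The bound $3bm$ follows from~\eqref{eqn:pending}.
\end{proof}

\section{A Distributed Scheduler}
\label{sec:distributed}

We now work in the queue-based model.
Algorithm \textsc{Reserve} divides time into \emph{epochs} of $E=15nm$ rounds.
A type is \emph{large} at a processor in an epoch if the processor has at least $E$ transactions of that type when the epoch begins.
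A processor executes at most one transaction per round, so it can invoke any of its large types in any round of the epoch.

Figure~\ref{fig:reserve} gives the pseudocode.
In Phase~1, the processors try one after another to reserve a large type, with a first pass for heavy types and a second pass for all types.
In Phase~2, they execute transactions of the reserved types.
In Phase~3, each processor gets $m$ rounds to itself.

\begin{figure}[t]
\hrule\medskip
\noindent\texttt{Algorithm} \textsc{Reserve}
\medskip\hrule\medskip

\noindent begin the epoch with no reserved type and no marked objects

\smallskip
\noindent\texttt{Phase 1}: \emph{reserving types, in $2nm$ rounds}
\begin{itemize}[nosep,label={}]
\item \texttt{for} pass $1,2$ \texttt{do} \texttt{for} $u=1,\ldots,n$ \texttt{do} \hfill (a \emph{turn} of $u$)
  \begin{itemize}[nosep,label={}]
  \item \texttt{for} each object $o$, in a fixed order, spend one round as follows:
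    \begin{itemize}[nosep,label={}]
    \item \texttt{if} $v$ has reserved a type containing $o$ \texttt{then} invoke a transaction of that type
    \item \texttt{if} $v=u$ \texttt{and} $v$ has no reservation \texttt{and} a type large at $v$ contains $o$ \texttt{then}
    \item \qquad invoke a transaction of such a type, and mark $o$ if it aborts
    \end{itemize}
  \item \texttt{if} $v=u$ \texttt{and} $v$ has no reservation \texttt{then}
  \item \qquad reserve a type that is large at $v$ and has no marked object, if there is one;
  \item \qquad in pass 1, only heavy types qualify
  \end{itemize}
\end{itemize}

\smallskip
\noindent\texttt{Phase 2}: \emph{executing reserved types, in $12nm$ rounds}
\begin{itemize}[nosep,label={}]
\item \texttt{if} $v$ has reserved a type \texttt{then} invoke a transaction of that type in every round
\end{itemize}

\smallskip
\noindent\texttt{Phase 3}: \emph{working alone, in $n$ segments of $m$ rounds}
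\begin{itemize}[nosep,label={}]
\item in every round of segment $v$, invoke an oldest transaction in the queue, if there is one
\end{itemize}
\medskip\hrule
\caption{\label{fig:reserve}
One epoch at processor~$v$.
Marks and reservations are private variables.
Ties are broken by any fixed rule, and $v$ pauses unless told to invoke a transaction.}
\end{figure}

\begin{lemma}
\label{lem:marks}
Suppose that processor $v$ starts its turn without a reservation, and that $o$ belongs to a type large at~$v$.
After the $m$ rounds of the turn, $o$ is marked at $v$ if and only if it belongs to a type reserved earlier in the epoch.
\end{lemma}

\begin{proof}
In the round for $o$, processor $v$ invokes a transaction using~$o$.
If $o$ belongs to a reserved type, then the holder of that type does so too, and $v$ aborts and marks~$o$.
Otherwise no other processor invokes anything, and $v$ does not abort.
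A mark left from the first pass remains correct, since reservations last until the epoch ends.
\end{proof}

\begin{lemma}
\label{lem:progress}
If a type $\tau$ is large at $v$ in an epoch, then $12nm$ of the transactions executed in this epoch satisfy the following:
\begin{enumerate}[nosep,label={\rm(\alph*)}]
\item if $\tau$ is light, each was generated at $v$ or shares an object with $\tau$;
\item if $\tau$ is heavy, each is heavy.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:marks}, each reserved type is disjoint from those reserved before it.
So nothing aborts in Phase~2, and every reservation yields $12nm$ executed transactions.
Consider the turn of $v$ in the second pass if $\tau$ is light, and in the first pass if $\tau$ is heavy.
After this turn, either $v$ has a reservation, or $\tau$ contains a marked object and hence meets a reserved type.
In either case, the transactions of that reservation are as required; for~(b), note that only heavy types are reserved in the first pass.
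\end{proof}

\begin{theorem}
\label{thm:reserve}
Against a queue-based adversary of type $(\rho,b)$ with $\rho\le\frac1{3(q+1)}$, algorithm \textsc{Reserve} has latency at most $D=105nm(15nP+b)$, and at most $m(\rho(D+1)+b)$ transactions are pending at any round.
\end{theorem}

\begin{proof}
Let $X=15nP+b$, so that $D=7XE$.
Use induction on the round of generation~$t$, and fix a processor~$v$.
Rounds $t+1,\ldots,t+D$ contain at least $7X-1$ complete epochs.

We claim that no type is large at $v$ in all of the first $6X$ of these epochs.
Suppose that $\tau$ is.
Lemma~\ref{lem:progress} then provides $6X\cdot12nm$ executed transactions.
By~\eqref{eqn:window}, they were generated in the $2D$ rounds $t-D+1,\ldots,t+D$.
Let $C=2\rho D+b$.
Proposition~\ref{prop:count} and the limit on generation at $v$ bound their number by $qC+C$ if $\tau$ is light, and by $qC$ if $\tau$ is heavy.
Therefore
\[
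72nmX\ \le\ (q+1)(2\rho D+b)\ \le\ \tfrac23D+(q+1)b\ \le\ 70nmX+2mb .
\]
This contradicts $X>b$, which proves the claim.

Call a transaction \emph{old} if it was generated at $v$ by round~$t$.
By the claim, each type has fewer than $E$ old transactions pending at the start of one of those $6X$ epochs, and this number never grows.
So fewer than $EP$ old transactions remain after those epochs.
The next $X-1\ge15nP$ epochs give $v$ at least $15nmP=EP$ rounds to itself in Phase~3.
Each such round executes an old transaction if one is left.
Hence all old transactions are executed by round $t+D$, which completes the induction.
The bound on pending transactions is~\eqref{eqn:pending}.
\end{proof}

It remains to put the bounds in the form~\eqref{eqn:target}.

\begin{theorem}
\label{thm:main}
For all $n$ and $m$, there is a deterministic distributed scheduler in the queue-based model with the following property.
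If $k\le m/2$ and the adversary has type $(\rho,b)$ with $\rho\le\max\bigl\{\frac1{6k},\frac1{6\lceil\sqrt m\rceil}\bigr\}$, then at most $2bn^5m^3\,2^{\mathrm H(k/m)m}$ transactions are pending at any round, and the latency is at most $12bn^5m^2\,2^{\mathrm H(k/m)m}\min\{k,\lceil\sqrt m\rceil\}$.
\end{theorem}

\begin{proof}
Let $\Lambda=12bn^5m^2Pq$.
If $n\ge6$, use \textsc{Reserve}.
Since $\rho\le\frac1{6q}\le\frac1{3(q+1)}$, Theorem~\ref{thm:reserve} bounds the latency by $1680\,bn^2mP<\Lambda$.

If $n\le5$, assign the rounds to the processors cyclically, and let each execute an oldest transaction in its rounds.
Use induction with $D=30b$.
By~\eqref{eqn:window}, a processor has at most $\rho D+b\le6b$ transactions at the end of round $t$, and it executes them within $6bn\le D$ rounds.
So the latency is at most $30b$, which is less than $\Lambda$ because $m\ge2$.

In both cases, \eqref{eqn:pending} bounds the number of pending transactions by $m(\rho\Lambda+b)\le2bn^5m^3(P+1)$.
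Finally, $P+1\le2^{\mathrm H(k/m)m}$ by the standard estimate: for $x=k/m\le\frac12$,
\[
1\ \ge\ \sum_{i=0}^k\binom mi x^i(1-x)^{m-i}\ \ge\ (P+1)\,x^k(1-x)^{m-k}\ =\ (P+1)\,2^{-\mathrm H(x)m}.
\]
Both bounds follow.
\end{proof}

\paragraph{Why the scheduler had to change.}

This remark is not needed for the proofs above.
The distributed scheduler of~\cite{BCKP} has epochs of three phases, each of $L=(n-1)^2n^2m^2$ rounds.
In its first phase, processors holding a block of $L$ transactions of one type exchange these types in pairs, and each processor takes part in at most $2L/n$ rounds.
Its second phase executes blocks chosen greedily in the order of processor names, regardless of weight or age.
Its third phase gives each processor $L/n$ rounds.
So a processor that is not chosen in the second phase executes at most $3L/n$ transactions in the epoch.

Take $m=100$, $k=50$, and $n=200$.
In the last round of epoch $j$, generate $L$ transactions of type $\{o_i\}$ at processor $i=1+(j\bmod50)$, and $L/50$ transactions of type $\{o_1,\ldots,o_{50}\}$ at processor~$200$.
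Each of the two streams loads any object or processor at rate at most $\frac1{150}$, and together they conform to type $(\frac1{75},2L)$.
Here $\frac1{75}<\frac1{60}=\frac1{6q}$, and the size assumption $nLP\ge1/(1-6\rho q)=5$ of~\cite{BCKP} holds.
In epoch $j+1$, processor $i$ is chosen and empties its queue, while processor $200$ is not chosen.
Thus processor $200$ receives $4L/n$ transactions per epoch and executes at most $3L/n$, so its queue grows without bound.
The first pass of \textsc{Reserve} prevents light types from starving a heavy one in this way.

\end{document}
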